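# TWO-SIDED COMPUTABLE ERROR BOUNDS FOR DYKSTRA'S ALGORITHM FOR POLYHEDRAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H\neq\emptyset$ be the intersection of $n$ closed half spaces of a Hilbert space whose unit normals span a subspace of dimension $k$, and let $\{x_m\}$ be the Dykstra iterates for $P_H(x_0)$. Perkins gave a computable upper bound on $\|x_m-P_H(x_0)\|$. It can be infinite for arbitrarily many iterates, and when finite it can exceed the error by an arbitrary factor. For every $m$ we compute numbers satisfying
$$\ell_m\le\|x_m-P_H(x_0)\|\le\rho_m\le\sqrt2\,\eta\,\ell_m,$$
together with a point of $H$ within $\sqrt2\rho_m$ of $P_H(x_0)$. Here $\eta$ is a Hoffman constant of the normals, which the method never needs to know. In exact arithmetic the work is $O(nk^2\log n)$ if the bounding hyperplanes have a common point, as they do for cones given by homogeneous inequalities. The same count holds whenever Perkins's bound is finite, and $\rho_m$ is then at most half of that bound. In all other cases, one linear program and $O(nk^3\log n)$ operations suffice. For large $m$, $\rho_m$ equals the error. We also reduce linear feasibility to two-sided error estimation for general polyhedra and, for integer data, to error estimation for cones with any smaller power of $\eta$.

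**Key words.** Dykstra's algorithm, Hildreth's algorithm, a posteriori error bounds, polyhedral cones, Hoffman constant

**AMS subject classifications.** Primary, 41A65; Secondary, 65K05, 90C20, 15A39

## 1. Introduction.

Consider $n\ge2$ closed half spaces $H_i=\{x\mid\langle x,z_i\rangle\le f_i\}$, $0\le i\le n-1$, in a real Hilbert space $X$. Assume that $\|z_i\|=1$ and that $H=\cap_iH_i$ is nonempty. Starting from $x_0\in X$ and $e_{-n}=\cdots=e_{-1}=0$, Dykstra's algorithm forms
$$x_{m+1}=P_{H_{[m]}}(x_m+e_{m-n}),\qquad e_m=x_m+e_{m-n}-x_{m+1},$$
where $[m]=m \bmod n$. The errors $E_m=\|x_m-P_H(x_0)\|$ tend to zero [4], and they do so linearly [10, 6]. More recent rate estimates appear in [13, 15]. A rate does not reveal the size of a particular $E_m$. Neither does the movement of the iterates, which can stall for arbitrarily long [1].

Perkins [17] supplied a computable bound $\rho_m^{\rm P}\ge E_m$ that tends to zero; it is recalled in Result 2.9. This bound is built from a suitable subset of the constraints and is infinite when there is none. His rule for ensuring that it tends to zero asks for a suitable subset of smallest cardinality. Even for cones, $\rho_m^{\rm P}/E_m$ can be arbitrarily large with the normals held fixed.

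The other a posteriori tools known to us are of three kinds. The stopping criteria of Birgin and Raydan [3] detect stalling but do not bound $E_m$. Bounds from the duality gap (see, e.g., [7]) need a feasible point, and in general they are only of the order of the square root of its distance from the solution. Residual bounds [14, 12] can have the correct order, but they contain constants of Hoffman type [9], and condition numbers of this kind are NP-hard to approximate [11, 19]. Peña [16] gives a tractable upper bound for the homogeneous Hoffman constant. It controls the distance from $x_m$ to a cone, rather than the distance to $P_H(x_0)$.

Here we obtain bounds of the correct order that contain no unknown constant. For every polyhedron and every $m$ we compute an enclosure
$$\ell_m\le E_m\le\rho_m\le\sqrt2\,\eta\,\ell_m. \tag{1.1}$$
The constant $\eta$, defined in (2.3), depends only on the normals and enters only the analysis. For cones given by homogeneous inequalities, for linearly independent normals, and at every iterate covered by [17], the cost is that of $O(\log n)$ least squares problems. Other iterates may require one linear program and somewhat more linear algebra. To our knowledge, no enclosure of this kind at this cost was previously available, even for cones.

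Section 2 proves (1.1) in Theorem 2.8 and compares it with [17] in Theorem 2.10. Theorem 2.11 relates the linear program and the first power of $\eta$ to the cost of linear feasibility. Section 3 gives a cheaper version for use when a bound on $\eta$ is known, applies it to isotone regression, and presents examples.

Several ingredients are borrowed. Projecting an iterate onto an intersection of bounding hyperplanes is the device of [17]. Lemma 2.3 is a form of the hypercircle inequality [18]. Lemmas 2.1 and 2.2 are constructive Carathéodory and Hoffman arguments, close to those of Dadush, Natura, and Végh [5], whose algorithm works with a guess of the condition number. For cones, the multiplier estimate in Lemma 2.4 is a relative of a proximity lemma of Fujishige, Kitahara, and Végh [8, Lemma 2.7]. Those authors compute the exact projection onto a cone in a number of steps that depends polynomially on a condition number. The ratio test in Lemma 2.5 comes from parametric quadratic programming [2].

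## 2. Definitions, lemmas, and main results.

Let $V=\operatorname{span}\{z_i\}$ and $k=\dim V\le n$. The iterates and $P_H(x_0)$ all have the same component in $V^\perp$. We discard it and, as in [17], pass to orthonormal coordinates. Then $x_m$, $z_i$, $H_i$, and $H$ become $y_m$, $a_i$, $h_i$, and $h$ in $\mathbb R^k$, and the matrix $A$ with rows $a_i^{\rm T}$ has rank $k$. This change of coordinates is made once and is not included in the cost of an error bound. An *operation* is an exact arithmetic operation, comparison, or square root.

Put $s_i(x)=f_i-\langle x,a_i\rangle$. For an index set $S$, let $A_S$ and $f_S$ consist of the rows indexed by $S$, and let $b_S=\{x\mid s_i(x)=0\text{ for all }i\in S\}$, with $b_\emptyset=\mathbb R^k$. We write $b$ for $b_S$ when $S$ contains every index. Let $p=P_h(y_0)$ and $C=\{i\mid s_i(p)=0\}$. The optimality conditions give
$$y_0-p=\sum_{i\in C}\lambda_i^*a_i\quad\text{with all }\lambda_i^*\ge0. \tag{2.1}$$

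The most recent increment belonging to $h_i$ has the form $\lambda_ia_i$ with $\lambda_i\ge0$. A visit to $h_i$ replaces $\lambda_i$ by $\max\{0,\lambda_i-s_i(y_m)\}$. It produces an iterate in $h_i$, and this iterate lies on $b_{\{i\}}$ if the new $\lambda_i$ is positive. Fix $m$ and abbreviate $y=y_m$ and $E=E_m=\|y-p\|$. Then
$$y=y_0-A^{\rm T}\lambda,\qquad\lambda\ge0. \tag{2.2}$$
Let $J=\{i\mid\lambda_i>0\}$. We call a point of $h\cap b_J$ an *anchor*. Define
$$t_0=\max\{0,\max_i(-s_i(y))\},\qquad t_*=\max\big(\{t_0\}\cup\{s_i(y)\mid i\in J\}\big).$$
Each $s_i$ is 1-Lipschitz and $p\in h$, so $t_0\le E$.

The constant in (1.1) is
$$\eta=\max\{\|A_B^{-1}\beta\|\mid |B|=k,\ A_B\text{ nonsingular},\ \|\beta\|_\infty\le1\}. \tag{2.3}$$
Any consistent system $A_Sv=\beta$ has a solution with
$$\|v\|\le\eta\|\beta\|_\infty. \tag{2.4}$$
To see this, keep a maximal independent set of its rows and complete it to a basis with rows of $A$, giving the added rows the right-hand side zero.

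**LEMMA 2.1.** *Let $Q\subset\mathbb R^k$ be described by one condition for each $i$, of the form $\langle v,a_i\rangle\le\beta_i$, $=\beta_i$, or $\ge\beta_i$. Let $d\in Q$ be given.*

(a) *Every vertex of $Q$ has norm at most $\eta\|\beta\|_\infty$.*

(b) *In $O(nk^2)$ operations one can find a vertex at which every condition tight at $d$ is tight.*

(c) *In $O(nk^3)$ operations one can write $d=v+r$, where $v$ is a convex combination of vertices and $r$ lies in the recession cone of $Q$.*

*Proof.* A vertex has the form $A_B^{-1}\beta_B$, which gives (a).

For (b), suppose that the normals tight at the current point do not span $\mathbb R^k$, and take a line through that point orthogonal to them. Since $A$ has rank $k$, some further condition becomes tight in one of the two directions. Move to the first such point. The rank of the tight normals increases, so there are at most $k$ moves, each costing $O(nk)$. Maintaining an orthonormal basis adapted to the tight normals costs $O(nk^2)$ in total.

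For (c), let $v'$ be the vertex from (b). If $d-v'$ lies in the recession cone, we are done. Otherwise the ray from $v'$ through $d$ leaves $Q$ at a point $d'$, and $d\in[v',d']$. The conditions tight at $d$ are tight along the whole ray, while the one that stops the ray is not constant along it. Thus the tight normals have larger rank at $d'$ than at $d$. A decomposition of $d'$ gives one of $d$ by convex combination with $v'$. The recursion calls (b) at most $k+1$ times. □

**LEMMA 2.2.** *Given $d\in\mathbb R^k$ and $t\ge0$, put $g_i=\langle d,a_i\rangle$. In $O(nk^3)$ operations one can compute $v$ with $\|v\|\le\eta t$ and*
$$\min\{g_i,t\}\le\langle v,a_i\rangle\le\max\{g_i,-t\}\quad\text{for all }i.$$

*Proof.* Define $Q$ by $\langle v,a_i\rangle=g_i$ if $|g_i|\le t$, by $\langle v,a_i\rangle\ge t$ if $g_i>t$, and by $\langle v,a_i\rangle\le-t$ if $g_i<-t$. Then $d\in Q$. Write $d=v+r$ as in Lemma 2.1(c), so that $v\in Q$ and $\|v\|\le\eta t$. In the three cases $\langle r,a_i\rangle$ is zero, nonnegative, and nonpositive, respectively. The stated inequalities follow. □

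The next two lemmas attach an upper bound and a conditional lower bound to a point $w\in h$. Define
$$D(w)=\{i\in J\mid s_i(w)>0\},\qquad \rho(w)=\Big(\|w-y\|^2+\Big\|\sum_{i\in D(w)}\lambda_ia_i\Big\|^2\Big)^{1/2}.$$
We will use the identity
$$\|e\|^2+\|v\|^2-\|d\|^2=\|d-e-v\|^2-2\langle d-e,d-v\rangle. \tag{2.5}$$

**LEMMA 2.3.** *If $w\in h$, then $E\le\rho(w)$ and $\|w-p\|\le\sqrt2\rho(w)$. If $w$ is an anchor, then $E^2+\|w-p\|^2\le\|w-y\|^2=\rho(w)^2$.*

*Proof.* Put $d=p-y$, $v=w-y$, and $e=\sum_{i\in D(w)}\lambda_ia_i$. For $i\in J\setminus D(w)$ we have $\langle a_i,w-p\rangle=s_i(p)$. Hence, by (2.2),
$$\langle d-e,d-v\rangle=\langle y_0-p,w-p\rangle-\sum_{i\in J\setminus D(w)}\lambda_is_i(p)\le0.$$
Now (2.5) gives $E\le\rho(w)$. The same inequality gives
$$\|d-e\|^2+\|w-p\|^2\le\|e-v\|^2\le2\rho(w)^2.$$
For an anchor $e=0$, and the first inequality in this display is the last assertion. □

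**LEMMA 2.4.** *Given an anchor $u$ and a point $w\in h$, one can compute in $O(nk^2)$ operations a number $\beta(w)\ge0$, equal to zero if $D(w)=\emptyset$, such that*

(a) $\sum_{i\in D(w)}\lambda_i\le\eta\,\beta(w)$;

(b) $\beta(w)\le E$ *provided that $s_i(w)\le s_i(u)$ for all $i\in C$.*

*Proof.* We may assume $D(w)\ne\emptyset$. Put $g_i=\langle w-u,a_i\rangle=s_i(u)-s_i(w)$. Define $Q$ by $\langle v,a_i\rangle\le-1$ if $g_i<0$, by $\langle v,a_i\rangle=0$ if $g_i=0$, and by $\langle v,a_i\rangle\ge0$ if $g_i>0$. This set contains $(w-u)/\min_{g_i<0}|g_i|$. Lemma 2.1 yields a vertex $v$ with $0<\|v\|\le\eta$. Set
$$\beta(w)=\langle y-y_0,v\rangle/\|v\|.$$
For $i\in J$ we have $g_i=-s_i(w)$, which is negative on $D(w)$ and zero on the rest of $J$. Therefore
$$\langle y-y_0,v\rangle=-\sum_{i\in J}\lambda_i\langle v,a_i\rangle\ge\sum_{i\in D(w)}\lambda_i,$$
which proves (a). Under the hypothesis of (b), $\langle v,a_i\rangle\ge0$ on $C$, so $\langle y_0-p,v\rangle\ge0$ by (2.1). Consequently $\beta(w)\|v\|\le\langle y-p,v\rangle\le E\|v\|$. □

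We next describe a fast way to look for a feasible point near $y$ on a prescribed face. It adds constraints and never drops one.

*Face search from an index set $I$.* Put $\delta_i=-s_i(y)$ for $i\in I$ and $\delta_i=\max\{0,-s_i(y)\}$ for $i\notin I$. Start with $S=I$, $\xi=y$, and $\tau=1$, and repeat the following round.

1. If $b_S=\emptyset$, report failure. Otherwise let $w=P_{b_S}(y)$, and return $w$ if $w\in h$.
2. Put $\sigma_i=s_i(\xi)+\tau\delta_i$. Among the indices $j$ with $s_j(w)<0$, choose one minimizing $\theta=\sigma_j/(\sigma_j-s_j(w))$. Replace $S$ by $S\cup\{j\}$, $\xi$ by $(1-\theta)\xi+\theta w$, and $\tau$ by $(1-\theta)\tau$.

**LEMMA 2.5.** *The face search stops after $O(nk^2)$ operations. Suppose that $t\ge t_0$ and $s_i(y)\le t$ for all $i\in I$. If the search returns $w$, then $w\in h\cap b_I$ and $\|w-y\|\le\eta t$.*

*Proof.* The hypotheses give $\|\delta\|_\infty\le t$. We claim that at the start of each round $0<\tau\le1$ and
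$$\sigma\ge0,\qquad\sigma_i=0\ \text{ for }i\in S,\qquad\|\xi-y\|\le(1-\tau)\eta t. \tag{2.6}$$
This holds initially. Assume that it holds now and that $b_S\neq\emptyset$. The system $\langle v,a_i\rangle=s_i(\xi)$, $i\in S$, is solved by $w-\xi$. Its right-hand sides are $-\tau\delta_i$, so by (2.4) it has a solution with $\|v\|\le\tau\eta t$. Since $\xi+v\in b_S$,
$$\|w-y\|\le\|\xi+v-y\|\le\eta t. \tag{2.7}$$
If step 2 is carried out, then $0\le\theta<1$ and each $\sigma_i$ becomes $(1-\theta)\sigma_i+\theta s_i(w)$. By the choice of $j$, these numbers are nonnegative and vanish on $S\cup\{j\}$. The new $\xi$ is within
$$(1-\theta)(1-\tau)\eta t+\theta\eta t=\big(1-(1-\theta)\tau\big)\eta t$$
of $y$. This proves (2.6) by induction, and (2.7) is the asserted bound.

Let $a_j'$ be the component of the added normal orthogonal to $\operatorname{span}\{a_i\mid i\in S\}$. If $a_j'=0$, then $s_j$ is a negative constant on $b_S$, and the next round reports failure. Otherwise the rank of $A_S$ increases, and the next $w$ is $w+s_j(w)a_j'/\|a_j'\|^2$. Thus there are at most $k+2$ rounds. The first costs $O(nk^2)$ with Gram–Schmidt, and each later one costs $O(nk)$. □

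Call an index set $U$ *admissible* if
$$J\subset U,\qquad b_U\ne\emptyset,\qquad s_i(y)>\mathrm d(y,b_U)\ \text{ for all }i\notin U. \tag{2.8}$$
Call the iterate *regular* if it has an admissible set. We never have to find such a set.

**LEMMA 2.6.** *Let $U$ be admissible. Then $\{i\mid s_i(y)\le t_*\}\subset U$. The face search from any $I\subset U$ returns a point $w$, and $\|w-y\|\le\mathrm d(y,b_U)$.*

*Proof.* We have $|s_i(y)|\le\mathrm d(y,b_U)$ on $U$ and $s_i(y)>0$ off $U$. Hence $t_*\le\mathrm d(y,b_U)$, and the first assertion follows from (2.8). As long as $S\subset U$, the set $b_S\supset b_U$ is nonempty and $\|w-y\|\le\mathrm d(y,b_U)$. Then $s_i(w)>0$ for $i\notin U$, so any added index belongs to $U$. □

It remains to choose the face well. Making more constraints tight removes terms from the sum in $\rho(w)$, but it may move $w$ away from $y$. The following algorithm balances these effects by bisection.

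**ALGORITHM 2.7.**

1. Run the face search from $J$. If it returns a point, call that point $u$. If it fails, let $u$ solve the linear program
$$\text{maximize }\langle y_0-y,x\rangle\ \text{ subject to }Ax\le f, \tag{2.9}$$
and, for the rest of this calculation only, replace $\lambda$ by an optimal dual solution. Update $J$ and $t_*$ accordingly.

2. Let $t_1<\cdots<t_L$ be the distinct values of $s_i(y)$ in $(t_0,t_*]$. Thus $t_L=t_*$, with $L=0$ allowed. Put $T_j=\{i\mid s_i(y)\le t_j\}$. To *evaluate level $j$*, run the face search from $T_j$ and call its output $w_j$. If it fails, set $w_j=y+v$, where $v$ is given by Lemma 2.2 with $d=u-y$ and $t=t_j$. Then compute $\beta_j=\beta(w_j)$.

3. Call $j\in\{0,\dots,L-1\}$ *low* if $\beta_j\ge t_{j+1}$. By convention $-1$ is low and $L$ is not. By bisection, evaluating levels only as needed, find $j\in\{0,\dots,L\}$ such that $j-1$ is low and $j$ is not.

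4. Let $\hat y_m=u$ if $\rho(u)\le\rho(w_j)$, and $\hat y_m=w_j$ otherwise. Return $\hat y_m$ and
$$\ell_m=\max\{t_j,\beta_j\},\qquad\rho_m=\rho(\hat y_m).$$

The bisection keeps one low index and one larger index that is not low, so it does not require $\beta_j$ to be monotone. Our main result follows.

**THEOREM 2.8.** *For every nonempty polyhedron $h$, every $y_0$, and every $m\ge0$, Algorithm 2.7 returns $\hat y_m\in h$ and numbers $\ell_m,\rho_m$ with*
$$\ell_m\le\|y_m-P_h(y_0)\|\le\rho_m\le\sqrt2\,\eta\,\ell_m,\qquad\|\hat y_m-P_h(y_0)\|\le\sqrt2\,\rho_m.$$
*At a regular iterate it uses $O(nk^2\log n)$ operations and no linear program, and $\rho_m\le\mathrm d(y_m,b_U)$ for every admissible $U$. At any other iterate it uses at most one linear program and $O(nk^3\log n)$ further operations.*

*Proof.* The program (2.9) is feasible. The constraints of its dual are (2.2), so the dual is feasible too, and optimal solutions exist. By complementary slackness, $u$ is an anchor for the new $\lambda$. Thus after step 1, in either case, (2.2) holds and $u$ is an anchor.

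We first show that each evaluated level satisfies
$$w_j\in h,\qquad\|w_j-y\|\le\eta t_j,\qquad s_i(w_j)\le s_i(u)\ \text{ for }i\in T_j. \tag{2.10}$$
If the face search succeeds, this follows from Lemma 2.5. Otherwise Lemma 2.2 gives the norm bound, and there $g_i=s_i(y)-s_i(u)$. Hence
$$s_i(w_j)\ge s_i(y)-\max\{g_i,-t_j\}=\min\{s_i(u),\,s_i(y)+t_j\}\ge0.$$
For $i\in T_j$ we have $g_i\le t_j$, so $\langle v,a_i\rangle\ge g_i$. This says that $s_i(w_j)\le s_i(u)$.

Next, each evaluated level $j<L$ satisfies
$$E\ge\min\{t_{j+1},\beta_j\}. \tag{2.11}$$
Indeed, suppose $E<t_{j+1}$. Every $i\in C$ has $s_i(y)\le E<t_{j+1}$ and therefore lies in $T_j$. By (2.10) and Lemma 2.4(b), $\beta_j\le E$.

Now let $j$ be the index found in step 3. If $j=0$, we already know that $t_j\le E$. If $j>0$, the same inequality follows from (2.11) at the low index $j-1$. If $j<L$, then $\beta_j<t_{j+1}$, and (2.11) gives $\beta_j\le E$. If $j=L$, then $J\subset T_L$, so (2.10) gives $D(w_L)=\emptyset$ and $\beta_L=0$. In all cases $\ell_m\le E$.

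Lemma 2.3 gives $E\le\rho_m$ and the bound on $\|\hat y_m-p\|$. By (2.10) and Lemma 2.4(a),
$$\rho_m^2\le\rho(w_j)^2\le\eta^2t_j^2+\eta^2\beta_j^2\le2\eta^2\ell_m^2.$$

Sorting the slacks costs $O(n\log n)$, and $O(\log n)$ levels are evaluated. A level costs $O(nk^2)$ if its face search succeeds and $O(nk^3)$ otherwise. If $U$ is admissible, then $J$ and all the $T_j$ lie in $U$. By Lemma 2.6 every face search then succeeds, and $\rho_m\le\rho(u)=\|u-y\|\le\mathrm d(y,b_U)$. □

For comparison we restate the main result of [17] in our notation. Here $A_S^+$ is the Moore–Penrose inverse.

**RESULT 2.9** (Perkins [17, Theorem 2.10]). *Let $S$ be a nonempty index set and put $\rho_m^{\rm P}=2\|A_S^+\|\,\|f_S-A_Sy_m\|$. If $J\subset S$, $b_S\ne\emptyset$, and $s_i(y_m)>\rho_m^{\rm P}$ for all $i\notin S$, then $E_m\le\rho_m^{\rm P}$.*

When no such $S$ exists, $\rho_m^{\rm P}$ is taken to be $\infty$. Let $\gamma=\min_{i\notin C}s_i(p)>0$, with $\gamma=\infty$ if $C$ contains every index.

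**THEOREM 2.10.**

(a) *If $b\ne\emptyset$, every iterate is regular. This applies when $f=0$ and when the normals are linearly independent.*

(b) *If a set $S$ satisfies the hypotheses of Result 2.9, then $y_m$ is regular and $\rho_m\le\frac12\rho_m^{\rm P}$ for every such $S$.*

(c) *If $m\ge n$ and $E_j<\gamma/2$ for $m-n<j\le m$, then $y_m$ is regular, $\rho_m=E_m$, and $\hat y_m=P_h(y_0)$. In particular, this holds for all sufficiently large $m$.*

*Proof.* For (a), the set of all indices is admissible. For (b),
$$\mathrm d(y,b_S)=\|A_S^+(f_S-A_Sy)\|\le\tfrac12\rho_m^{\rm P},$$
so $S$ is admissible and Theorem 2.8 applies.

For (c), let $i\notin C$. The last visit to $h_i$ produced an iterate $y_j$ with $s_i(y_j)\ge\gamma-E_j>0$, so $\lambda_i=0$. Thus $J\subset C$. By (2.1) and (2.2), $y-p\in\operatorname{span}\{a_i\mid i\in C\}$. Since $p\in b_C$, it follows that $\mathrm d(y,b_C)=E$. For $i\notin C$ we have $s_i(y)\ge\gamma-E>E$, so $C$ is admissible. Lemma 2.6 gives $\|u-y\|\le E$, and Lemma 2.3 then forces $u=p$. Finally $\rho(u)=E\le\rho(w_j)$, so step 4 selects $u$. □

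One may ask whether the linear program can be avoided, and whether the power of $\eta$ can be lowered for cones. The next theorem shows that either improvement would itself solve linear feasibility problems. Consider a procedure that receives $A$, $f$, $y_0$, and the first $n$ steps of Dykstra's algorithm. Suppose that it returns a number $\rho$ within $T(n,k)$ operations, where $T$ is nondecreasing in both arguments.

**THEOREM 2.11.**

(a) *Suppose that, whenever $f_1=\cdots=f_{n-1}=0$, the output $\rho$ is zero if and only if $E_n=0$. Then solvability of $Gx=g$, $x\ge0$, with $G\in\mathbb R^{k\times(n-1)}$, can be decided in $T(n,k)+O(nk^2)$ operations.*

(b) *Fix $0<\alpha\le1$ and an integer $\nu\ge1$. Suppose that $E_n\le\rho\le2^{n^\nu}\eta^{1-\alpha}E_n$ whenever $f=0$. Then solvability of $Gx\le g$, with $G\in\mathbb Z^{n\times(k-1)}$ and $g\in\mathbb Z^n$, can be decided in $T(n,k)+O(nk^2)$ operations. The implied constant depends on $\alpha$ and $\nu$.*

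*Proof.* In both parts the term $O(nk^2)$ covers the construction, the passage to the span of the normals, and the first $n$ steps. These steps are plain projections, because the initial increments vanish.

(a) Discard zero columns of $G$ and normalize the others to obtain $a_1,\dots,a_{n-1}$. We must decide whether $g$ lies in the cone they generate. If $\langle g,a_i\rangle\le0$ for all $i$, this happens only for $g=0$. Otherwise, reorder so that $\langle g,a_1\rangle=2t>0$, and set
$$y_0=g,\qquad a_0=\frac{g-ta_1}{\|g-ta_1\|},\qquad f_0=\langle ta_1,a_0\rangle=\frac{t^2}{\|g-ta_1\|}>0,$$
with all other $f_i$ zero. Then $y_1=ta_1$ and $y_2=\cdots=y_n=0$. The origin lies in $h$, and its tight constraints are exactly $1,\dots,n-1$. Therefore $p=0$, that is, $E_n=0$, if and only if $g$ lies in the cone.

(b) Zero rows of $G$ can be dealt with directly, so assume there are none. Let $M$ be one plus the sum of the absolute values of the entries of $G$ and $g$. Put
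$$W=n^2M^n,\qquad\theta=(4n\,2^{n^\nu}W^2)^{-\lceil1/\alpha\rceil}.$$
These numbers are computed by repeated squaring. By Cramer's rule, a consistent system of equations formed from rows of $G$, or of $[G,-g]$, with right-hand sides bounded by $M$, has a solution of norm at most $W$. Take
$$h=\{(x,\zeta)\mid Gx-\theta\zeta g\le0\},\qquad y_0=(0,1).$$
The rows of $[G,-\theta g]$ have norms between $1$ and $M$. A system in the normalized rows with right-hand sides in $[-1,1]$ is therefore a system of the above kind in the unknown $(x,\theta\zeta)$. Hence $\eta\le W/\theta$. Also $\mathrm d(y_0,h_i)\le\theta W$ for every $i$.

If $Gx\le g$ is solvable, one of its minimal faces contains a solution with $\|x\|\le W$, and $(\theta x,1)\in h$. Projections onto the $h_i$ do not increase the distance to $p$, so $E_n\le E_0\le\theta W$. Thus
$$\rho\le2^{n^\nu}(W/\theta)^{1-\alpha}\theta W\le2^{n^\nu}W^2\theta^\alpha\le\tfrac14.$$
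If it is not solvable, then $\zeta\le0$ throughout $h$, so $E_0\ge1$. By nonexpansiveness, $\|y_{j+1}-y_0\|\le\|y_j-y_0\|+\theta W$ for $j<n$. Hence
$$\rho\ge E_n\ge1-n\theta W\ge\tfrac34.$$
Comparing $\rho$ with $\frac12$ decides the question. □

Theorem 2.11 consists of reductions and is not an unconditional lower bound. Strongly polynomial algorithms for linear programming were reported in 2026; see [20] and the work cited there. The operation count in [20] contains the fiftieth power of a dimension. Either improvement above, at a cost of $O(nk^2\log n)$, would decide the corresponding feasibility problem at that same cost. None of our proofs uses [20].

## 3. Implementation, applications, and examples.

To obtain a point of $H$ within $\varepsilon$ of $P_H(x_0)$, apply Algorithm 2.7 at selected iterates and stop when $\sqrt2\rho_m\le\varepsilon$. The test succeeds at any selected iterate with $E_m\le\varepsilon/(2\eta)$.

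Theorem 2.8 uses nothing about the iteration except (2.2). It therefore also applies to other orders of projection, to relaxed steps, and to block projections, provided that nonnegative multipliers are available. We have not analyzed rounding errors within Algorithm 2.7.

If a number $\bar\eta\ge\eta$ is known, no factorization is needed. Define
$$\Lambda(t)=\sum_{i:\,s_i(y)>t}\lambda_i,\qquad\bar\rho_m=\min_{t\ge t_0}\big(\Lambda(t)^2+\bar\eta^2t^2\big)^{1/2}.$$
The minimum is attained at one of $t_0,\dots,t_L$, so it can be found in $O(nk+n\log n)$ operations. This is a residual bound in the tradition of [14, 12].

**PROPOSITION 3.1.** *For every nonempty polyhedron and every $m$, $E_m\le\bar\rho_m$. If $m\ge n$, then*
$$\bar\rho_m\le\bar\eta\max_{m-n<j\le m}\|y_m-y_j\|.$$
*If an anchor exists, and in particular if $b\neq\emptyset$, then $\bar\rho_m\le\sqrt2\,\bar\eta\,E_m$.*

*Proof.* Let $t\ge t_0$, and apply Lemma 2.2 to $d=p-y$, for which $g_i=s_i(y)-s_i(p)$. If $s_i(y)\le t$, then $g_i\le t$, so $\langle d-v,a_i\rangle\le0$. If $i\in C$, then $g_i\ge-t$, so $\langle d-v,a_i\rangle\ge0$. With $e=\sum_{s_i(y)>t}\lambda_ia_i$, (2.1) and (2.2) give
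$$\langle d-e,d-v\rangle=\sum_{s_i(y)\le t}\lambda_i\langle a_i,d-v\rangle-\sum_{i\in C}\lambda_i^*\langle a_i,d-v\rangle\le0.$$
By (2.5), $E^2\le\Lambda(t)^2+\eta^2t^2$.

For the second assertion take $t=t_*$, so that $\Lambda(t)=0$. Each $h_i$, and each $b_{\{i\}}$ with $i\in J$, contains one of the last $n$ iterates. Hence $t_*\le\max_j\|y_m-y_j\|$.

For the third take $t=E$. Any $i\in J$ with $s_i(y)>E$ lies in $D(p)$. Lemma 2.4 with $w=p$ gives $\Lambda(E)\le\eta E$. □

For the $N$-convex regression problems of [17] the normals are independent, and one may take $\bar\eta=\sqrt n\,\|A^+\|$. For isotone regression on a general partial order they are usually dependent, but an explicit constant is still available.

**PROPOSITION 3.2.** *Suppose that $X=\mathbb R^q$ and that every normal is a difference of two coordinate vectors divided by $\sqrt2$. Then $\eta\le\sqrt{q(q^2-1)/6}$.*

*Proof.* Regard the normals as edges of a graph on $q$ vertices. A basis $B$ is a spanning forest. If $\|\beta\|_\infty\le1$, the vector $v\in V$ corresponding to $A_B^{-1}\beta$ has mean zero on each tree and changes by at most $\sqrt2$ along its edges. Let $v_1\le\cdots\le v_l$ be the values on one tree. By connectedness $v_{i+1}-v_i\le\sqrt2$, and therefore
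$$\sum_iv_i^2=\frac1l\sum_{i<j}(v_j-v_i)^2\le\frac2l\sum_{i<j}(j-i)^2=\frac{l(l^2-1)}6.$$
The last expression is superadditive in $l$, so summing over the trees completes the proof. □

Thus, for isotone regression on any partial order with $q$ elements, this choice of $\bar\eta$ gives $E_m\le\bar\rho_m\le\sqrt{q(q^2-1)/3}\,E_m$ at every iterate.

In the numerical illustration of [17], the solution is constant and all constraints are tight. Theorem 2.10(c) gives $\rho_m=E_m$ for every $m\ge n$, whereas the bounds tabulated there are slightly more than $2E_m$. The following examples show that the difference can be much larger.

*Example 3.3 (a fixed cone).* In $\mathbb R^2$ take $a_0=(1,0)$, $a_1=(1,1)/\sqrt2$, $f=0$, and $y_0=(\theta,2)$ with $0<\theta<1$. Then $y_2=(-1,1)$, $\lambda=(\theta,\sqrt2)$, and $E_2=\theta/\sqrt2$. Result 2.9 requires $S=\{0,1\}$, so $\rho_2^{\rm P}\ge2\|y_2\|$ and $\rho_2^{\rm P}/E_2\ge4/\theta$. Algorithm 2.7 selects level $0$, with $w_0=y_2$. It returns $\ell_2=\theta/\sqrt2$ and $\rho_2=\theta$.

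*Example 3.4 (growth with the dimension).* Let $n=N+2$, and let $\hat e_1,\dots,\hat e_n$ be the coordinate vectors of $\mathbb R^n$. Take $a_0=\hat e_1$, $a_1=(\hat e_2-\hat e_1)/\sqrt2$, and $a_i=\hat e_{i+1}$ for $2\le i\le n-1$. Let $f=0$ and
$$y_0=(1,1,-1,-2,\dots,-2^{N-1}).$$
Here $\eta^2\le N+7$. The first two coordinates of $y_n$ are $(\frac12,\frac12)$, those of $p$ are $(0,0)$, and the others remain as in $y_0$. The slacks at $y_n$ are $-\frac12,0,1,2,\dots,2^{N-1}$.

Any $S$ in Result 2.9 contains $0$ and $1$, and $\|A_S^+\|\ge1$. The condition on the slacks then forces the indices $2,3,\dots$ into $S$ one after another. Hence $\rho_n^{\rm P}\ge2^N$. The face search from $J=\{0,1\}$ returns $p$ in its first round, so $\rho_n=E_n=1/\sqrt2$.

*Example 3.5 (stalling; compare [1, Remark 2.7]).* On the real line take $h_0=(-\infty,1]$, $h_1=(-\infty,0]$, and $y_0=N+1$, where $N$ is a positive integer. For $2\le m\le2N$ the iterates alternate between $0$ and $1$, and both multipliers are positive. Since $b=\emptyset$, we have $\rho_m^{\rm P}=\infty$ throughout this range. The program (2.9) gives $u=0=p$, and $\rho_m=E_m$ at each of these iterates.
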